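# Quantile regression under dependent censoring with unknown copula and unspecified censoring distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a survival time and its censoring time are dependent, the data alone do not determine the survival quantiles. D'Haen, Van Keilegom and Verhasselt proved identifiability of a location-scale quantile regression model in which the error distribution, the censoring distribution and the copula are all parametric. We show that all three can be made nonparametric at once. The copula need only be real analytic with positive density on the open unit square, so no family is chosen and no Archimedean structure is imposed. For a connected covariate range, and under two conditions on the left tail, the model is identifiable if and only if the standardised follow-up time is not independent of the covariates. We also identify the full linear quantile regression process together with the copula, without tail conditions, given three continuous covariates and a nondegeneracy condition. Neither result uses an exclusion restriction. Finally, for enriched Laplace errors of unknown degrees and a nonparametric censoring margin, a single covariate value identifies the parameter of a Frank, Gumbel, Clayton or Gaussian copula.

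**Key words:** Quantile regression, Dependent censoring, Copulas, Nonparametric identifiability, Survival analysis

## 1 Introduction

Right censored data record the smaller of a survival time $T$ and a censoring time $C$, and which of the two it was. The two times are often related, as when the sickest patients on a waiting list are transplanted first. Tsiatis [21] showed that such data cannot reveal the dependence without further restrictions. One remedy is to take the copula of $(T,C)$ as known [22]. Another, due to Czado and Van Keilegom [4], is to estimate its parameter and pay for this with parametric margins.

D'Haen, Van Keilegom and Verhasselt [6] brought the second remedy to quantile regression. In their model $T=X^\top\beta+\sigma(X;\gamma)\epsilon$, the error has an enriched asymmetric Laplace (EAL) distribution of fixed degrees, $C|X$ is parametric, and the copula lies in a known parametric family. Their identifiability theorems (Theorems 4.1 and 4.2 in [6]) cover the Frank family, the Gumbel family when $C$ is bounded above, and the Clayton family under a tail ordering. The Gaussian copula is not covered. They leave open whether the censoring margin can be made nonparametric, and suggest that their model may already be near the limit of what is identifiable.

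We prove that the regression structure can replace all three parametric assumptions.

- Theorem 4.1 leaves the location and scale functions, the error law, the censoring law and the copula unspecified, subject to analyticity of the copula and two tail conditions. It gives a necessary and sufficient condition for identifiability.
- Theorem 4.2 treats the model $Q_{T|X}(\tau|x)=x^\top\beta(\tau)$, with an unknown coefficient vector at every level.
- Theorem 4.3 returns to EAL errors. It allows unknown degrees, nonparametric censoring, the Gaussian copula, any covariate design and an association that varies with $x$.

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated and discussed in Section 4, and Section 5 concludes. Appendix A1 collects auxiliary lemmata, and Appendix A2 contains the main proofs.

## 2 Related literature

### 2.1 Copula models for dependent censoring

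A known copula determines both margins [3, 22], through an explicit formula when the survival copula is Archimedean [17]. Identification of the copula from information on the margins is studied in [18]. With a parametric copula, identifiability has been shown for two parametric margins [4], and for one Cox margin and one parametric margin [5]. Lo and Wilke [16] leave one margin unspecified, with an ordered Archimedean family and a parametric or Cox model for the other margin; see also [7]. Jimenez and Laverny [12] identify an infinite-dimensional class of Archimedean copulas under parametric margins.

A second line of work exploits covariates. Heckman and Honoré [9], Abbring and van den Berg [1] and Lee and Lewbel [15] allow general dependence, but impose a regression structure on both times. Hiabu, Lo and Wilke [10] identify an Archimedean parameter from exclusion restrictions. Two recent results are closest to ours. Tedesco [20] identifies a nonparametric Archimedean survival copula and both margins from one covariate that does not affect $T$. Shih, Lo and Wilke [19] allow a general copula, and identify ratios of covariate effects but neither the copula nor the margins. Theorems 4.1 and 4.2 identify the copula and both margins with a model for one time only, no excluded covariate and no Archimedean form.

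Several ideas below are borrowed. Reading information off the left tail goes back to [9, 4]. Comparing the uncensored subdistribution across covariate values is the mechanism of [20]. Analytic continuation was used for frailty distributions in [1], and for copulas by Arellano and Bonhomme [2] in sample selection models. In the latter setting one argument of the copula is an observable propensity score, whereas here both arguments are latent.

### 2.2 Quantile regression under censoring

Ji, Peng, Li and Lynn [11] impose linear quantile models on both times and assume that the copula is known. Fan and Liu [8] leave an Archimedean copula unknown and obtain identified sets for the coefficients. Point identification with unknown association was obtained in [6], using the EAL family of Kreiss and Van Keilegom [14]. We know of no earlier point identification result for these quantile models in which the copula is neither parametric nor Archimedean and the censoring law is unspecified.

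## 3 The model and notation

As in [6], $T$ and $C$ are logarithmic times. We observe $Y=\min(T,C)$, $\Delta=I(T\le C)$ and $X=(1,\tilde X)$, where $\tilde X\in\mathbb R^p$. The support of $X$ is $R$. Both times may equal $+\infty$ with positive probability, so cure fractions are allowed.

### 3.1 Model formulation

A *candidate* is a triple $\pi=(\mathcal C,F_{T|X},F_{C|X})$ of a copula and two conditional distribution functions that are continuous on $\mathbb R\times R$. It describes the model

$$T=Q_{T|X}(U|X),\qquad C=Q_{C|X}(V|X),\qquad (U,V)\sim\mathcal C\ \text{ independent of } X,$$

where $Q(\tau|x)=\inf\{y:F(y|x)\ge\tau\}$. We consider two specifications for $T$. The first is the location-scale model

$$T=m(X)+\sigma(X)\epsilon,\qquad \epsilon\text{ independent of }X, \tag{3.1}$$

and the second is the linear quantile model

$$Q_{T|X}(\tau|x)=x^\top\beta(\tau),\qquad \tau\in(0,1),\ x\in R. \tag{3.2}$$

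The model of [6] is a special case of (3.1). There $\epsilon$ has the EAL density, which equals $e^{-\lambda z}P_+(z)^2$ for $z>0$ and $e^{(1-\lambda)z}P_-(z)^2$ for $z\le0$. Here $\lambda\in(0,1)$, and $P_\pm$ are nonzero polynomials written in a Laguerre basis.

Let $\mathbb A$ be the class of copulas that are real analytic on $(0,1)^2$ and have a strictly positive density there. Nothing is required at the boundary. The class contains the Frank, Gumbel, Gaussian and Clayton ($\theta>0$) copulas, and is closed under rotations and finite mixtures. It is uniformly dense among all copulas, since it contains every proper mixture of a Bernstein copula with the independence copula.

### 3.2 Observable quantities

Write

$$G_\delta(y|x)=P(Y\le y,\Delta=\delta\,|\,X=x),\qquad s(y|x)=P(Y>y\,|\,X=x),$$

and call $\mathcal O=\{(y,x):s(y|x)>0\}$ the *observable region*. It is all of $\mathbb R\times R$ when both conditional supports are unbounded above.

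Two candidates are *equivalent* if they give the same law of $(Y,X,\Delta)$. We say that $\pi$ is *identified in* a class $\mathcal M$ if every equivalent $\pi^*\in\mathcal M$ has the same copula on all of $[0,1]^2$ and the same margins on $\mathcal O$. Quantities belonging to $\pi^*$ carry a star.

## 4 Identifiability

### 4.1 Assumptions and identifiability statements

Let $\mathcal M_1$ be the class of candidates that satisfy the following.

**(A1)** $\mathcal C\in\mathbb A$.

**(A2)** Model (3.1) holds with $m$ and $\sigma>0$ continuous. The function $F_\epsilon$ is continuous, is strictly increasing on $\{F_\epsilon<1\}$, and satisfies
$$\liminf_{z\to-\infty}F_\epsilon(z-1)/F_\epsilon(z)<1 .$$

**(A3)** For every $x\in R$, $P(C<T\,|\,T\le y,X=x)\to0$ as $y\to-\infty$.

**Theorem 4.1.** *Let $R$ be connected, let $\pi\in\mathcal M_1$, and put $Z=(Y-m(X))/\sigma(X)$.*

*(i) Every equivalent $\pi^*\in\mathcal M_1$ has $m^*=m+c_0\sigma$ and $\sigma^*=c_1\sigma$, for constants $c_0\in\mathbb R$ and $c_1>0$.*

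*(ii) If $Z$ is not independent of $X$, then $\pi$ is identified in $\mathcal M_1$.*

*(iii) If $Z$ is independent of $X$, then $\pi$ is not identified: every Frank copula occurs in an equivalent member of $\mathcal M_1$. If $P(\Delta=0)>0$, these members have pairwise different survival margins.*

The constants in (i) only reflect the choice of origin and unit for $\epsilon$. The observable law therefore decides which of (ii) and (iii) applies. In case (ii), the whole curve $x\mapsto Q_{T|X}(\tau|x)$ is identified as soon as one of its points lies in $\mathcal O$.

Next, let $\mathcal M_2$ be the class of candidates that satisfy (A1) and

**(B1)** Model (3.2) holds, and $\beta$ has a continuous derivative $\dot\beta$ with $x^\top\dot\beta(\tau)>0$ for all $\tau$ and $x\in R$.

The following condition is imposed on the true candidate only.

**(B2)** $p\ge3$, and there is a nonempty open set $W\subset\mathbb R^{1+p}$ of points $(y,\tilde x)$, with $x\in R$, on which both margins lie in $(0,1)$ and one of the following holds.

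- **(B2.a)** $F_{C|X}$ is not constant on any line segment in $W$.
- **(B2.b)** $Q_{C|X}(v|x)=x^\top\alpha(v)$ with $\alpha$ continuous, and $\alpha(F_{C|X}(y|x))\ne\beta(F_{T|X}(y|x))$ on $W$. Moreover, for any nonempty open intervals $I,I'\subset(0,1)$, the set $\beta(I)\cup\alpha(I')$ lies in no three-dimensional affine subspace.

**Theorem 4.2.** *If $\pi\in\mathcal M_2$ satisfies (B2), then $\pi$ is identified in $\mathcal M_2$. In particular, $\beta(\tau)$ is identified at each level $\tau$ for which $\{x\in R:F_{C|X}(x^\top\beta(\tau)|x)<1\}$ spans $\mathbb R^{1+p}$.*

Both theorems rest on the next proposition. It shows that a small piece of the quantile curves suffices, even if their levels are unknown.

**Proposition 4.1.** *Let $\pi$ and $\pi^*$ be equivalent and satisfy (A1). Let $I\subset(0,1)$ be an open interval and $K\subset R$ a connected set, with $Q_{T|X}$ finite and continuous on $I\times K$. Suppose that*

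*(a) for each $\tau\in I$, the value $H(\tau)=F^*_{T|X}(Q_{T|X}(\tau|x)|x)$ does not depend on $x\in K$;*

*(b) for some $\tau_0\in I$, the function $x\mapsto F_{C|X}(Q_{T|X}(\tau_0|x)|x)$ is not constant on $K$.*

*Then $\mathcal C^*=\mathcal C$, and the margins of $\pi$ and $\pi^*$ agree on $\mathcal O$.*

The last theorem concerns a single covariate value $x$, so the copula parameter may depend on $x$ in any way. By a *standard family* we mean the Frank ($\theta\in\mathbb R$), Gaussian ($|\theta|<1$), Clayton ($\theta\ge0$) or Gumbel ($\theta\ge1$) family, each including independence.

**(C1)** Given $X=x$, $T$ is an increasing affine transform of an EAL variable, of arbitrary degrees.

**(C2)** $F_{C|X}(\cdot|x)$ is continuous and positive, and $P(C<T\,|\,T\le y,X=x)=O(|y|^{-k})$ as $y\to-\infty$, for every $k$.

**Theorem 4.3.** *Consider two laws for $(T,C)$ given $X=x$ that satisfy (C1) and (C2), with copulas in the same standard family. If they give the same conditional law of $(Y,\Delta)$, then they have the same copula parameter and the same margins on $\{y:s(y|x)>0\}$.*

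### 4.2 Discussion on the assumptions

The tail condition in (A2) holds for all EAL distributions, where the ratio tends to $e^{\lambda-1}$. It also holds for normal, logistic and extreme value errors. Assumption (A3) is implied by assumption (A4.b) of [6], which states that $P(C\le y\,|\,T=y,X=x)\to0$. It can be checked from the bound

$$P(C<T\,|\,T\le y,X=x)\le\frac{\mathcal C(F_{T|X}(y|x),F_{C|X}(y|x))}{F_{T|X}(y|x)}\le\frac{F_{C|X}(y|x)}{F_{T|X}(y|x)}. \tag{4.1}$$

Thus (A3) holds for every censoring margin if the copula density is bounded near the origin. It holds for every copula if $F_{C|X}=o(F_{T|X})$ at $-\infty$.

**Remark 4.1 (The default model of [6]).** Let $T=X^\top\beta+\exp(X^\top\gamma)\epsilon$ with EAL error, and $C=X^\top\alpha+\sigma_C\epsilon_C$ with normal error. Then (A2), (A3), (C1) and (C2) hold for every copula in $\mathbb A$. Case (iii) of Theorem 4.1 occurs only if both $x^\top\gamma$ and $x^\top(\beta-\alpha)$ are constant on $R$. In general, case (iii) means that one margin is a fixed function of the other, as in the Koziol–Green model [13].

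**Remark 4.2 (The theorems of [6]).** The Clayton theorem of [6] assumes that censoring can occur arbitrarily early and that $\log F_{C|X}/\log F_{T|X}\to\infty$ at $-\infty$. By (4.1) this implies (C2), so Theorem 4.3 applies.

The proof of their general theorem begins by identifying $F_{C|X}$ through a limit argument that does not use the form of $F_{T|X}$. After that step, Lemma A1.3 with $T$ and $C$ interchanged gives $\theta$, and Lemma A1.2 gives $F_{T|X}$ on $\mathcal O$. This works for every standard family and every continuous $F_{T|X}$ with values in $(0,1)$, in the spirit of [7, 16].

**Remark 4.3 (Examples for (B2)).** Condition (B2.a) holds if $C=m_C(X)+\epsilon_C$, with $m_C$ strictly convex on a ball and $F_{\epsilon_C}$ strictly increasing. Condition (B2.b) concerns the model of [11] with a common link function, where the copula no longer has to be known. It holds, for example, when $\tilde X$ has support $[0,1]^3$, $\beta(\tau)=(\Phi^{-1}(\tau),\tau,\tau^2,\tau^3)$, and $C$ is as in Remark 4.1.

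**Remark 4.4 (Generalisations).** The roles of $T$ and $C$ can be interchanged throughout. A location-scale model for $C$ then identifies the quantiles of $T$ without any model for them. Discrete covariates can be added, since it suffices to identify the copula within one stratum, after which Lemma A1.2 gives the margins everywhere. Finally, condition (a) of Proposition 4.1 is automatic when neither candidate lets $F_{T|X}$ vary over $K$. This gives a counterpart of Theorem 1 of [20], with analyticity in place of the Archimedean form.

The next three remarks show that Theorem 4.1(ii) fails without (A3), without analyticity, or without connectedness. They use Lemma A1.1 and the notation $S(u,v)=1-u-v+\mathcal C(u,v)$.

**Remark 4.5 (Omitting (A3)).** Let $\tilde X$ have support $[1,2]$, and consider the two conditional joint survival functions

$$\exp\Big\{-\big(e^{2t}+(e^{2\tilde x}-1)e^{2c}\big)^{1/2}\Big\}\qquad\text{and}\qquad\exp\big\{-e^{t-\tilde x}-(e^{\tilde x}-e^{-\tilde x})e^{c}\big\}.$$

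Their copulas are a rotated Gumbel copula and the independence copula. Both give $s=\exp(-e^{y+\tilde x})$ and $dG_1=s\,e^{y-\tilde x}dy$, so they are equivalent. Yet $T=\epsilon$ in the first and $T=\tilde X+\epsilon$ in the second, with $F_\epsilon(z)=1-\exp(-e^z)$. Both satisfy (A1) and (A2), and in both $Z$ depends on $X$. The same pair shows that Theorem 4.2 under (B2.a) is false for $p=1$.

**Remark 4.6 (Smooth copulas).** Let $\pi\in\mathcal M_1$, with $R$ compact and $F_{C|X}>0$. Choose $0<\tau_1<\tau_2<\sup F_\epsilon$, and put $\delta=\min_xF_{C|X}(Q_{T|X}(\tau_1|x)|x)>0$. Let $f_1\not\equiv0$ be smooth with support in $(\tau_1,\tau_2)$. Let $f_2$ be smooth, equal to $1$ near $0$ and to $0$ on $[\delta/2,1]$.

For small $\varepsilon>0$, the function $S(u,v)+\varepsilon f_1(u)f_2(v)$ is a joint survival function with a smooth positive density. It equals $S$ near every curve $y\mapsto(F_{T|X}(y|x),F_{C|X}(y|x))$. Drawing $(U,V)$ from it therefore leaves the observable law unchanged, and preserves (A2) and (A3). However, the error distribution becomes $F_\epsilon-\varepsilon f_1(F_\epsilon)$. Hence analyticity cannot be weakened to infinite differentiability.

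**Remark 4.7 (A binary covariate).** Let $\tilde X\in\{0,1\}$, $F_{T|X}=\Phi$ and $F_{C|X}=\Phi^{1+\tilde x}$. For small $\varepsilon$, the copulas
$$uv+\varepsilon\,uv(1-u)(1-v)(v-u)^2(v-u^2)^2$$
belong to $\mathbb A$. Their values and gradients on the curves $v=u$ and $v=u^2$ do not depend on $\varepsilon$, so they give equivalent members of $\mathcal M_1$.

## 5 Concluding remarks

With a continuous covariate, the quantile regression model of [6] remains identifiable when the error law, the censoring law and the copula family are all unknown, apart from one explicit degenerate case. Its parametric components can thus be viewed as approximations within an identified nonparametric model.

We have not studied estimation. The proofs use analytic continuation and, for Theorems 4.1 and 4.3, the left tail, so they give no reason to expect parametric rates. We also do not know whether Theorem 4.2 holds under (B2.a) when $p=2$.

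## A1 Appendix: Auxiliary lemmata

Let $\mathcal C\in\mathbb A$. The function $h(v|u)=\partial_u\mathcal C(u,v)$ takes values in $[0,1]$ and is strictly increasing in $v$. Hence $\partial_uS=h-1\in(-1,0)$ on $(0,1)^2$, and likewise $\partial_vS\in(-1,0)$. In particular, $S$ is positive and strictly decreasing in each argument on $[0,1)^2$. On the boundary, $S(u,0)=1-u$, $S(0,v)=1-v$ and $S(u,1)=S(1,v)=0$.

For $u\in(0,1)$, the map $v\mapsto S(u,v)$ sends $(0,1)$ onto $(0,1-u)$. By the analytic implicit function theorem,

$$A(u,S(u,v))=-\partial_uS(u,v) \tag{A1.1}$$

defines a positive analytic function $A$ on the triangle $\{u>0,\ s>0,\ u+s<1\}$.

For fixed $x$, we abbreviate $u(y)=F_{T|X}(y|x)$, $v(y)=F_{C|X}(y|x)$ and $Q=Q_{T|X}(\cdot|x)$, with $u(-\infty)=v(-\infty)=0$. Let $J(x)$ be the open interval on which both $u$ and $v$ lie in $(0,1)$.

**Lemma A1.1.** *Under (A1), $s=S(u,v)$ and*

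$$G_1(y|x)=\int_0^{u(y)}\big|\partial_uS\big(w,v(Q(w))\big)\big|\,dw, \tag{A1.2}$$

*and the symmetric formula holds for $G_0$. Consequently:*

*(i) On $J(x)$, $dG_1=|\partial_uS(u,v)|\,du=A(u,s)\,du$ and $dG_0=|\partial_vS(u,v)|\,dv$.*

*(ii) Where $s>0$, we have $u>0$ if and only if $G_1>0$, and $v>0$ if and only if $G_0>0$.*

*(iii) Equivalent candidates have the same $G_0(\cdot|x)$, $G_1(\cdot|x)$ and $J(x)$ for every $x\in R$.*

*Proof.* We have $\{T\le y\}=\{U\le u(y)\}$ and $\{C>t\}=\{V>v(t)\}$. A finite tie $T=C$ forces $V=v(Q(U))$, which has probability zero because $(U,V)$ has a density. Conditioning on $U=w$ gives (A1.2), and the substitution $w=u(t)$ gives (i). The integrand is positive where $v<1$, which gives (ii).

For (iii), let $x_n\to x$ in $R$. Both quantile functions converge at all but countably many levels, so the pairs $(T,C)$ built from the same $(U,V)$ converge almost surely. The limit has no finite atoms or finite ties, so $G_\delta(y|x_n)\to G_\delta(y|x)$. Equality for almost every $x$ therefore extends to the support $R$. Finally, $J(x)=\{s>0,\ G_0>0,\ G_1>0\}$ by (ii). ∎

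The next lemma is the uniqueness theorem of Zheng and Klein [22]. We include their comparison argument because our margins need not be strictly increasing.

**Lemma A1.2.** *If two candidates have the same copula in $\mathbb A$ and the same $G_0(\cdot|x)$ and $G_1(\cdot|x)$, then $u=u^*$ and $v=v^*$ wherever $s(\cdot|x)>0$.*

*Proof.* Suppose that $u(y_1)>u^*(y_1)$ and $s(y_1|x)>0$. Let $y_0=\sup\{y<y_1:u(y)\le u^*(y)\}\ge-\infty$, and put $w_0=u(y_0)=u^*(y_0)$. On $(y_0,y_1]$ we have $u>u^*$ and $S(u,v)=S(u^*,v^*)>0$, hence $v\le v^*$.

For $w\in(w_0,u^*(y_1)]$, we have $Q(w)\le Q^*(w)\in(y_0,y_1]$, so $v(Q(w))\le v^*(Q^*(w))$. Now compute $G_1(y_1|x)-G_1(y_0|x)$ by (A1.2) under both candidates. Since $|\partial_uS|$ decreases in its second argument, the integrand for $\pi$ is at least the one for $\pi^*$ on $(w_0,u^*(y_1)]$. It is also positive on the additional interval $(u^*(y_1),u(y_1))$. The two integrals differ, which is a contradiction.

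By symmetry $u=u^*$. Then $S(u,v)=S(u,v^*)$ gives $v=v^*$. ∎

**Lemma A1.3.** *Suppose two candidates have copulas in the same standard family and the same $G_0(\cdot|x)$ and $G_1(\cdot|x)$. If $u=u^*$ on an open subinterval of $J(x)$ on which $u$ is not constant, then $\theta=\theta^*$.*

*Proof.* We first show that
$$\partial_wh_\theta(v|w)=-k_\theta\big(w,h_\theta(v|w)\big),$$
where $k_\theta(w,h)$ is strictly increasing in $\theta$ for fixed $w,h\in(0,1)$.

- *Frank.* The odds $h/(1-h)$ are proportional to $e^{-\theta w}$, so $k_\theta=\theta h(1-h)$.
- *Gaussian.* Here $\Phi^{-1}(h)=\{\Phi^{-1}(v)-\theta\Phi^{-1}(w)\}/\sqrt{1-\theta^2}$, so
$$k_\theta=\frac{\theta}{\sqrt{1-\theta^2}}\,\frac{\Phi'(\Phi^{-1}(h))}{\Phi'(\Phi^{-1}(w))}.$$
- *Clayton.* Here $h=\{1+(v^{-\theta}-1)w^\theta\}^{-1-1/\theta}$, so $k_\theta=(1+\theta)(h/w)(1-h^{\theta/(1+\theta)})$. This also holds at $\theta=0$.
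- *Gumbel.* Put $t=-\log w$, define $L>0$ by $te^L=\{t^\theta+(-\log v)^\theta\}^{1/\theta}$, and let $n=(\theta-1)L$. Then
$$-\log h=t(e^L-1)+n,\qquad k_\theta=\frac hw\Big\{1-e^{-n}+\frac nt\cdot\frac{1-e^{-n-L}}{L}\Big\}.$$
For fixed $(w,h)$, the first equation shows that $L$ strictly decreases and $n$ strictly increases with $\theta$. The factor $(1-e^{-n-L})/L$ increases in $n$. It decreases in $L$, since it equals $(1-e^{-n})/L+e^{-n}(1-e^{-L})/L$.

By Lemma A1.1(i), there is a point of the given subinterval at which $h_\theta(v|u)=h_{\theta^*}(v^*|u)$. Fix $u,v,v^*$ at their values there, and set $g(w)=S_\theta(w,v)-S_{\theta^*}(w,v^*)$. Then $g(u)=g(1)=0$ and $g'(u)=0$. By Rolle's theorem, $g'$ has a second zero in $(u,1)$.

If $\theta<\theta^*$, then $g''=k_{\theta^*}-k_\theta>0$ at every zero of $g'$ in $(0,1)$, so $g'$ has at most one zero. The case $\theta>\theta^*$ is symmetric. ∎

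## A2 Appendix: Identifiability proofs

### A2.1 Identification of the copula (Proposition 4.1)

We show that the two copulas agree up to a relabelling of each coordinate. We then follow the data back to the edge of the unit square, where the uniform margins force the relabelling to be trivial.

**Step 1: a relation between $A$ and $A^*$.** Put $v(\tau,x)=F_{C|X}(Q_{T|X}(\tau|x)|x)$, which is continuous on $I\times K$. By (b) and connectedness, there are $x_1,x_2\in K$ with $0<v(\tau_0,x_1)<v(\tau_0,x_2)<1$. Shrink $I$ around $\tau_0$ so that these inequalities hold for all $\tau\in I$.

Take $(\tau,x)\in I\times K$ with $0<v(\tau,x)<1$. Then $Q(\tau)\in J(x)$. On $J(x)$, Lemma A1.1 gives
$$du^*=\frac{A(u,s)}{A^*(u^*,s)}\,du,$$
with a continuous ratio. Integrate from $Q(\tau)$ to $Q(\tau')$, divide by $\tau'-\tau$ and let $\tau'\to\tau$. By (a), $H$ is differentiable at $\tau$, and

$$A(\tau,s)=H'(\tau)\,A^*(H(\tau),s) \tag{A2.1}$$

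at $s=S(\tau,v(\tau,x))$. The choice $x=x_1$ shows that $H$ is continuously differentiable on $I$, with values in $(0,1)$.

For fixed $\tau$, these values of $s$ cover a nondegenerate interval as $x$ varies in $K$. Both sides are analytic in $s$. Hence (A2.1) holds for all $\tau\in I$ and $0<s<\min\{1-\tau,1-H(\tau)\}$.

**Step 2: relabelling the coordinates.** From now on $x=x_1$. Let $y_0=Q(\tau_0)$, and let $u_0=\tau_0$, $v_0$, $u_0^*=H(\tau_0)$ and $v_0^*$ be the four margins at $y_0$. They lie in $(0,1)$, and $S(u_0,v_0)=S^*(u_0^*,v_0^*)$. Define $\eta$ and $\kappa$, wherever a solution in $(0,1)$ exists, by

$$S^*(\eta(u),v_0^*)=S(u,v_0),\qquad S^*(u_0^*,\kappa(v))=S(u_0,v).$$

The maps $S(\cdot,v_0)$ and $S^*(\cdot,v_0^*)$ are decreasing analytic diffeomorphisms from $(0,1)$ onto the nested intervals $(0,1-v_0)$ and $(0,1-v_0^*)$. The same applies in the second coordinate. So $\eta$ and $\kappa$ are increasing analytic bijections

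$$\eta:(a,1)\to(a^*,1),\qquad\kappa:(b,1)\to(b^*,1),\qquad\min(a,a^*)=\min(b,b^*)=0, \tag{A2.2}$$

with $\eta(u_0)=u_0^*$ and $\kappa(v_0)=v_0^*$.

On a small rectangle around $(u_0,v_0)$, consider the functions $u\mapsto S(u,v)$ and $u\mapsto S^*(H(u),\kappa(v))$. By (A1.1) and (A2.1), both solve $w'=-A(u,w)$. They agree at $u_0$, so they coincide. Taking $v=v_0$ shows that $H=\eta$ near $u_0$. The identity theorem for analytic functions now gives

$$S(u,v)=S^*(\eta(u),\kappa(v))\qquad\text{on }(a,1)\times(b,1). \tag{A2.3}$$

**Step 3: going back in time.** Let $y_1=\inf\{y:u(y)>a,\ v(y)>b\}\in[-\infty,y_0)$. Then $(y_1,y_0]\subset J(x_1)$. On this interval consider the curves $\xi=(\eta\circ u,\kappa\circ v)$ and $\xi^*=(u^*,v^*)$, which meet at $y_0$. Both solve the system

$$d\xi_1=\frac{dG_1}{|\partial_uS^*(\xi)|},\qquad d\xi_2=\frac{dG_0}{|\partial_vS^*(\xi)|}.$$

For $\xi^*$ this is Lemma A1.1(i). For $\xi$ it follows from the same lemma after differentiating (A2.3).

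Over any interval $[y',y_0]$ with $y'>y_1$, both curves stay in a compact square inside $(0,1)^2$, where the coefficients are Lipschitz. Hence, for some constant $c$,

$$\|\xi(y)-\xi^*(y)\|\le c\int_y^{y_0}\|\xi-\xi^*\|\,d(G_0+G_1),\qquad y\in[y',y_0].$$

The integrator is continuous, so Gronwall's inequality gives $\xi=\xi^*$ on $(y_1,y_0]$.

**Step 4: the relabelling is trivial.** By the definition of $y_1$, either $v(y_1)=b$ or $u(y_1)=a$. Statements (A2.2), (A2.3) and Step 3 are symmetric in the two coordinates, so we may assume $v(y_1)=b$. Step 3 then gives $v^*(y_1)=b^*$.

By Lemma A1.1(ii), $v(y_1)$ and $v^*(y_1)$ are both zero or both positive; this is trivial if $y_1=-\infty$. Since $\min(b,b^*)=0$, we obtain $b=b^*=0$.

Letting $v\downarrow0$ in (A2.3) gives $1-u=1-\eta(u)$. So $\eta$ is the identity and $a=a^*=0$. Letting $u\downarrow0$ shows that $\kappa$ is the identity as well. Thus $\mathcal C=\mathcal C^*$, and Lemma A1.2 gives the margins. ∎

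### A2.2 Identification in the location-scale model (Theorem 4.1)

**Part (i).** By (A3), $G_1(y|x)/F_{T|X}(y|x)\to1$ as $y\to-\infty$, and likewise for $\pi^*$. Hence $F^*_{T|X}(y|x)/F_{T|X}(y|x)\to1$ for every $x$.

Fix $x_0\in R$. After an increasing affine change of $\epsilon^*$, we may assume $m^*(x_0)=m(x_0)$ and $\sigma^*(x_0)=\sigma(x_0)$. Then $F^*_\epsilon(z)/F_\epsilon(z)\to1$. For any other $x$, the increasing affine map $L(z)=\{m(x)+\sigma(x)z-m^*(x)\}/\sigma^*(x)$ therefore satisfies

$$F_\epsilon(L(z))/F_\epsilon(z)\to1\qquad(z\to-\infty).$$

The same holds for $L^{-1}$. If $L$ is not the identity, there is a $d>0$ such that one of these two maps is at most $z-d$ for all sufficiently negative $z$. Monotonicity then gives $F_\epsilon(z-d)/F_\epsilon(z)\to1$. Finitely many iterations give $F_\epsilon(z-1)/F_\epsilon(z)\to1$, contrary to (A2). So $m^*=m$ and $\sigma^*=\sigma$ after the normalisation, which proves (i).

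**Part (ii).** Keep this normalisation. By Lemma A1.1,

$$P(Z>z\,|\,X=x)=S\big(F_\epsilon(z),F_{C|X}(m(x)+\sigma(x)z\,|\,x)\big). \tag{A2.4}$$

If $Z$ is not independent of $X$, this is nonconstant in $x$ for some $z_0$. Then $\tau_0=F_\epsilon(z_0)\in(0,1)$, and condition (b) of Proposition 4.1 holds with $K=R$. For $\tau$ near $\tau_0$, the function $Q_{T|X}(\tau|x)=m(x)+\sigma(x)F_\epsilon^{-1}(\tau)$ is continuous, and condition (a) holds with $H=F_\epsilon^*\circ F_\epsilon^{-1}$. The proposition gives (ii).

**Part (iii).** If $Z$ is independent of $X$, the continuous function (A2.4) does not depend on $x\in R$. Then neither does $F_{C|X}(m(x)+\sigma(x)z|x)$, as long as $F_\epsilon(z)<1$. By (A1.2), neither do the functions $g_\delta(z)=G_\delta(m(x)+\sigma(x)z|x)$. Put $\bar s=1-g_0-g_1$ and $z_+=\sup\{z:\bar s(z)>0\}$.

Let $\psi:(0,1]\to[0,\infty)$ be the generator of a Frank copula $\mathcal C^*$. This copula is radially symmetric, so $\psi(S^*(u,v))=\psi(1-u)+\psi(1-v)$. Following [17], define $u^*$ and $v^*$ on $(-\infty,z_+)$ by

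$$\psi(1-u^*(z))=\int_{-\infty}^z|\psi'(\bar s)|\,dg_1,\qquad\psi(1-v^*(z))=\int_{-\infty}^z|\psi'(\bar s)|\,dg_0.$$

Both functions are continuous and nondecreasing. Moreover $u^*$ is strictly increasing, because $g_1$ is. If $z_+<\infty$, extend them to continuous distribution functions, with $u^*$ strictly increasing on $\{u^*<1\}$. Let $\pi^*$ have copula $\mathcal C^*$ and margins $u^*$ and $v^*$ evaluated at $(y-m(x))/\sigma(x)$.

Adding the two equations gives $S^*(u^*,v^*)=\bar s$ on $(-\infty,z_+)$. The first equation gives

$$|\partial_uS^*(u^*,v^*)|\,du^*=\frac{\psi'(1-u^*)}{\psi'(\bar s)}\,du^*=dg_1 .$$

By continuity, neither candidate puts mass beyond a finite $z_+$. So $\pi^*$ is equivalent to $\pi$.

The Frank density is bounded, so $\pi^*$ satisfies (A3) by (4.1). Hence $u^*\sim g_1\sim F_\epsilon$ at $-\infty$, which gives (A2). Thus $\pi^*\in\mathcal M_1$. If $P(\Delta=0)>0$, then $J(x)$ is nonempty, and by Lemma A1.3 different Frank parameters give different functions $u^*$. ∎

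### A2.3 Identification of the quantile process (Theorem 4.2)

Let $\pi^*\in\mathcal M_2$ be equivalent to $\pi$. By Lemma A1.2, it suffices to prove $\mathcal C^*=\mathcal C$. The claim on $\beta(\tau)$ then follows, because $x^\top\beta^*(\tau)=x^\top\beta(\tau)$ whenever $(x^\top\beta(\tau),x)\in\mathcal O$.

Regard $u,v,u^*$ and $s$ as functions on $W$. They take values in $(0,1)$, and $y=x^\top\beta(u)=x^\top\beta^*(u^*)$. Under (B2.b), also $y=x^\top\alpha(v)$. Write $\tilde\beta$ for the slope part of $\beta$. By the implicit function theorem, $u$ is continuously differentiable in $(y,\tilde x)$, with gradient $(1,-\tilde\beta(u))/x^\top\dot\beta(u)$, and similarly for $u^*$. Lemma A1.1 gives

$$\frac{A(u,s)}{A^*(u^*,s)}=r,\qquad\text{where }r=\frac{x^\top\dot\beta(u)}{x^\top\dot\beta^*(u^*)}>0. \tag{A2.5}$$

**Case (i): $\beta(u)=\beta^*(u^*)$ throughout $W$.** Choose an open interval $I$ and a ball $K$ such that $(x^\top\beta(\tau),\tilde x)\in W$ on $I\times K$. For each $\tau\in I$ there is a level $H(\tau)$ with $\beta^*(H(\tau))=\beta(\tau)$. This gives condition (a) of Proposition 4.1.

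If (b) failed, $v$ would be constant on an open piece of the hyperplane $y=x^\top\beta(\tau)$. This contradicts (B2.a). Under (B2.b) it forces $\alpha(v)=\beta(\tau)$, which is also excluded. So the proposition applies.

**Case (ii): $\beta(u)\neq\beta^*(u^*)$ somewhere in $W$.** Shrink $W$ to a ball on which this holds everywhere. Since $x^\top\beta(u)=x^\top\beta^*(u^*)$, the slope parts must differ. The gradients of $u$ and $u^*$ are therefore linearly independent, and $(u,u^*)$ is an open map. Let $D$ be its image. For $(\tau,\tau^*)\in D$, put

$$d=\beta^*(\tau^*)-\beta(\tau)\ne0,\qquad\rho_{\tau,\tau^*}(s)=\frac{A(\tau,s)}{A^*(\tau^*,s)}.$$

The fibre over $(\tau,\tau^*)$ is the convex set $\Lambda(\tau,\tau^*)=W\cap\{y=x^\top\beta(\tau),\ x^\top d=0\}$.

*Claim: $\rho_{\tau,\tau^*}$ is a constant function for every $(\tau,\tau^*)\in D$.*

Suppose not. The pairs for which it is nonconstant form an open set. After shrinking the ball $W$, we may assume that it is nonconstant for every pair in $D$.

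Take any point of $W$, with values $\tau,\tau^*,r,v$, and let

$$M=\Lambda(\tau,\tau^*)\cap\big\{x^\top\big(\dot\beta(\tau)-r\dot\beta^*(\tau^*)\big)=0\big\}.$$

This set contains the chosen point. It is the intersection of $W$ with an affine space of dimension at least $p-2\ge1$. On $M$, (A2.5) reads $\rho_{\tau,\tau^*}(s)=r$. A nonconstant analytic function takes each value only at isolated points. So $s$ is constant on the connected set $M$, and hence so is $v$. This contradicts (B2.a).

Now assume (B2.b). The affine function $x^\top(\alpha(v)-\beta(\tau))$ of $\tilde x$ vanishes on $M$. It is therefore a linear combination of the two affine functions of $\tilde x$ that define $M$. Thus, at every point of $W$,

$$\alpha(v)-\beta^*(\tau^*)\in\operatorname{span}\big\{d,\ \dot\beta(\tau)-r\dot\beta^*(\tau^*)\big\}. \tag{A2.6}$$

We distinguish two subcases. Both use the elementary fact that a nonvanishing $C^1$ curve whose derivative is everywhere a multiple of the curve itself has constant direction.

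*Subcase 1: $d$, $\dot\beta(\tau)$ and $\dot\beta^*(\tau^*)$ are linearly independent for some $(\tau,\tau^*)\in D$.*

Then $r$ is not constant on $\Lambda(\tau,\tau^*)$, since otherwise $\dot\beta(\tau)-r\dot\beta^*(\tau^*)$ would be a multiple of $d$. By (A2.5), $v$ is not constant there either. The map $(u,u^*)$ is open with connected fibres, and $v$ is continuous. Hence there are nonempty open intervals $I\ni\tau$ and $I'$ such that $v$ takes every value of $I'$ on $\Lambda(t,\tau^*)$, for every $t\in I$.

Put $d(t)=\beta^*(\tau^*)-\beta(t)$. Let $N$ be the span of $\dot\beta^*(\tau^*)$ and of all $\alpha(v)-\beta^*(\tau^*)$ with $v\in I'$. By (A2.6),

$$N\subset\operatorname{span}\big\{d(t),\dot d(t),\dot\beta^*(\tau^*)\big\}\qquad(t\in I). \tag{A2.7}$$

At $t=\tau$, the planes in (A2.6) do not contain $\dot\beta^*(\tau^*)$. Also, $\alpha$ is injective because $F_{C|X}$ is continuous. So $2\le\dim N\le3$.

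If $d(t)\in N$ for all $t\in I$, then $\beta(I)\cup\alpha(I')\subset\beta^*(\tau^*)+N$, contrary to (B2.b). Otherwise $d(t)\notin N$ on an open subinterval $I_0$. Then (A2.7) forces $\dim N=2$ and $\dot d(t)\in N+\mathbb Rd(t)$ on $I_0$. So $d(t)$ has constant direction modulo $N$. For any $t_0\in I_0$, the set $\beta(I_0)\cup\alpha(I')$ lies in $\beta^*(\tau^*)+N+\mathbb Rd(t_0)$, again contrary to (B2.b).

*Subcase 2: the three vectors are linearly dependent for every pair in $D$.*

Multiply a nontrivial linear relation between them by $x^\top$, for $x$ in the fibre. As $x^\top d=0$ and $d\neq0$, this shows that $\dot\beta(\tau)-r\dot\beta^*(\tau^*)\in\mathbb Rd$. By (A2.6), $\alpha(v)$ lies on the line through $\beta(\tau)$ and $\beta^*(\tau^*)$.

Take an open rectangle $I\times I^*\subset D$ and a point $(\tau_0,\tau_0^*)$ in it, with difference vector $d_0$. Consider the curve $\tau\mapsto\beta^*(\tau_0^*)-\beta(\tau)$ modulo $\dot\beta^*(\tau_0^*)$. It does not vanish, because $d\ne0$ and $x^\top d=0<x^\top\dot\beta^*(\tau_0^*)$ on the fibre. Its derivative is a multiple of itself. Hence $\beta(I)$ lies in the plane

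$$\beta^*(\tau_0^*)+\operatorname{span}\{d_0,\dot\beta^*(\tau_0^*)\}=\beta(\tau_0)+\operatorname{span}\{d_0,\dot\beta(\tau_0)\}.$$

By symmetry, so does $\beta^*(I^*)$. The plane then contains $\alpha(v)$ for all values of $v$ on the open preimage of $I\times I^*$. These values include an interval, since $v$ is strictly increasing in $y$. This contradicts (B2.b), and the claim is proved.

*Conclusion of Case (ii).* By the claim,
$$\partial_s\log A(\tau,s)=\partial_s\log A^*(\tau^*,s)$$
on a nonempty open subset of the convex set $\{\tau,\tau^*>0,\ 0<s<\min(1-\tau,1-\tau^*)\}$. By analyticity this holds on the whole set, so both sides depend on $s$ only. Thus $A(u,s)=e(u)f(s)$ and $A^*(u,s)=e^*(u)f(s)$, with a common positive continuous function $f$ on $(0,1)$.

Let $B$ be a primitive of $1/f$. By (A1.1), $\partial_uB(S(u,v))=-e(u)$. So $B(S(u,v))-B(S(u',v))$ does not depend on $v$. Letting $v\downarrow0$ shows that it equals $B(1-u)-B(1-u')$. Letting $u'\downarrow0$ then shows that $B(1-)$ is finite and that

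$$B(S(u,v))=B(1-u)+B(1-v)-B(1-).$$

The same formula holds for $S^*$, and $B$ is strictly increasing. Hence $S=S^*$. ∎

### A2.4 Adaptations for the EAL case (Theorem 4.3)

By (C1), for all sufficiently negative $y$ we have $u(y)=e^{cy}P(y)$ and $u^*(y)=e^{c^*y}P^*(y)$, where $c,c^*>0$ and $P,P^*$ are nonzero polynomials. Both laws have the same $G_1$, so (C2) gives

$$e^{(c-c^*)y}\,\frac{P(y)}{P^*(y)}=1+O(|y|^{-k})\qquad(y\to-\infty)$$

for every $k$. This forces $c=c^*$. The rational function $P/P^*-1$ then decays faster than every power, so it vanishes identically.

Thus $u=u^*$ on a left half-line. Since $F_{C|X}(\cdot|x)$ is positive, this half-line can be taken inside $J(x)$, and $u$ is strictly increasing on it. Lemma A1.3 gives $\theta=\theta^*$, and Lemma A1.2 gives the margins. ∎
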